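# The closest feedback-free models to a linear and Gaussian system with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast exact filter can be obtained by replacing a linear and Gaussian Jump Markov State Space System (JMSS) with a feedback-free model, in which past states do not help to predict the next observation. Petetin and Desbouvries minimized the Kullback-Leibler divergence to the JMSS over a Gaussian, first-order family of such models. We minimize it over all feedback-free models that keep the law of the state process and the law of each observation given the states so far. They may be non-Gaussian, have unbounded memory, and use an initial datum known to the filter. For an observable, time-homogeneous JMSS with stationary irreducible regimes, the least divergence rate is the value of a convex log-determinant program. When the observation matrices have full column rank and the Petetin-Desbouvries model exists, that model is optimal if and only if an explicit matrix inequality holds. For a noisy random walk, the ratio of process to measurement variance must be at least the golden ratio. Under the same assumptions, the least rate is approached by models with exact linear-time filters. These use a known random sequence, which is unnecessary at low signal-to-noise ratio.

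**Index Terms.** Jump Markov systems, pairwise Markov chains, exact filtering, Granger noncausality, Kullback-Leibler divergence.

## I. Introduction

### A. Background

Let $x_k\in\mathbb R^m$ be a hidden state, $y_k\in\mathbb R^p$ an observation, and $r_k\in\{1,\dots,K\}$ a hidden Markov chain of regimes. Put $z_k=(x_k,y_k)$ and $z_{0:k}=(z_0,\dots,z_k)$. The linear and Gaussian JMSS is the law $p^1$ with transitions

$$
p^1(z_k|x_{k-1},r_k=j)=\underbrace{\mathcal N(x_k;F_jx_{k-1};Q_j)}_{f_j(x_k|x_{k-1})}\;\underbrace{\mathcal N(y_k;H_jx_k;R_j)}_{g_j(y_k|x_k)}.\tag{1}
$$

Its filtering law is a Gaussian mixture with one term per regime path. The first two posterior moments of $x_k$, denoted by $\Phi_k$, are therefore usually approximated, for instance by interacting multiple models [2] or by particles [3].

Another approach changes the model. Pieczynski [4] obtained exact recursions for $\Phi_k$ in models where $(r_k,y_k)$ does not depend on $x_{k-1}$ given $(r_{k-1},y_{k-1})$. Abbassi et al. [5] used such models to approximate Gaussian switching systems. The condition is Granger noncausality [7] from the state to the observations, and we call it absence of feedback.

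Petetin and Desbouvries [1], [6] built feedback-free pairwise Markov chains that also keep the physical properties $f_j$ and $g_j$. They then tuned one matrix parameter to minimize the Kullback-Leibler divergence (KLD) to $p^1$ [1, Prop. 8]. We call the result the PD model. Its divergence is small for accurate sensors, but it can grow without bound with the measurement noise. The optimization in [1] covers only Gaussian first-order models, so it does not tell whether this loss can be avoided.

### B. Contributions of this paper

We solve the same minimization without the Gaussian and Markov restrictions. The JMSS is observable and time-homogeneous, with stationary irreducible regimes. Models may use an initial datum known to the filter.

1. The least KLD rate $D^*$ equals the value of a convex program. We prove a lower bound at every time step and construct models that attain it (Propositions 1 and 2).
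2. Suppose that each $H_j$ has full column rank and that the PD model exists. Then a matrix inequality decides whether that model is optimal (Proposition 3). It holds for both switching JMSS studied in [1].
3. Under the same assumptions, models with block memory $L$ and an exact linear-time filter come within $O(1/L)$ of $D^*$ (Proposition 4). For a random walk with switching process variance and measurement variance $R\to\infty$, they lower the rate from order $\log R$ to the optimal order $R^{-1/2}$, with no initial datum.
4. If some $H_j$ has a nontrivial kernel, no model of the class exists without an informative initial datum (Corollary 2).

The class has two restrictions. It contains only feedback-free models, so we claim nothing about other ways of obtaining exact filters. Also, the physical properties are imposed given the state trajectory up to the current time. This is the form that [1, Props. 4 and 6] establishes for its models, and it is stronger than matching the laws of $(x_{k-1},x_k)$ and $(x_k,y_k)$.

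The unconstrained divergence from a process to the feedback-free processes is a classical measure of causality [8], [9]. The closest constrained problem we know is that of Xu and Taghvaei [10], [11], who minimize a KLD over causal couplings of two prescribed Gaussian marginals. Here the law of the observation process is free, the sensor law is prescribed, and there are jumps.

Our method has two precedents. Tanaka et al. [12] reduced a causal information problem, sequential rate distortion, to a log-determinant program. Our matrix constraints are those that compare Gaussian linear experiments [13]. The new steps are to extract the variable of the program from an arbitrary model, as the covariance of a best conditionally unbiased estimator, and to realize every feasible value by a model.

Section II defines the class and Section III computes $D^*$. Section IV treats the PD model and exact filtering, and Section V gives examples. The proofs are in the appendices.

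## II. Physically constrained models without feedback

### A. The class of models

Let $\tau_{ij}$ be the transition probabilities of the regimes, and write $i\to j$ when $\tau_{ij}>0$. Only regime paths of positive probability are considered. The following assumptions hold throughout.

**H.1** The chain $r_k$ is irreducible and stationary, with law $\pi$. The matrices $Q_j,R_j$ are positive definite, and $x_0$ is a nondegenerate Gaussian vector given $r_0$.

**H.2** (Observability.) Fix any $i$. If $H_ix=0$ and $H_{j_l}F_{j_l}\cdots F_{j_1}x=0$ for all paths $i\to j_1\to\dots\to j_l$, then $x=0$.

A model is a law $q$ for $(\omega,\{r_k,z_k\}_{k\ge0})$. The *initial datum* $\omega$ takes values in a standard Borel space and is known to the filter. It may be a track initialization, a record of earlier measurements or a random seed, and it may be absent. The model is *admissible* if the following hold for all $k$; densities need not exist.

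**C.1** The pair $(r_0,x_0)$ has its JMSS law, and $q(r_k|\omega,z_{0:k-1},r_{0:k-1})=\tau_{r_{k-1}r_k}$.

**C.2** (Physical properties.) $q(x_k|x_{0:k-1},r_{0:k})=f_{r_k}(x_k|x_{k-1})$ and $q(y_k|x_{0:k},r_{0:k})=g_{r_k}(y_k|x_k)$.

**C.3** (No feedback.) $q(y_k|\omega,z_{0:k-1},r_{0:k})=q(y_k|\omega,y_{0:k-1},r_{0:k})$.

Note that $\omega$ is averaged out in C.2. Define

$$
d_k(q)=\mathrm E_q\,\mathrm D_{\rm KL}\big(q(z_k|\omega,z_{0:k-1},r_{0:k}),\;p^1(z_k|x_{k-1},r_k)\big),
$$

$$
D(q)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^nd_k(q),\qquad D^*=\inf_{q\text{ admissible}}D(q).
$$

When $\omega$ is absent, the chain rule shows that $\sum_{k\le n}d_k(q)$ is the KLD from $q(z_{0:n},r_{0:n})$ to $p^1(z_{0:n},r_{0:n})$. This is the criterion of [1].

### B. A brief review of the PD model

Put $S_j=R_j+H_jQ_jH_j^T$. For $(r_{k-1},r_k)=(i,j)$, the PD model has the transition [1, Cor. 1 and App. D]

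$$
\mathcal N\big(y_k;M_{ij}y_{k-1};S_j-M_{ij}R_iM_{ij}^T\big)\,p^1(x_k|x_{k-1},y_k,r_k),\qquad M_{ij}H_i=H_jF_j.\tag{2}
$$

Suppose that each $H_i$ has full column rank, and set $\Lambda_i=(H_i^TR_i^{-1}H_i)^{-1}$. We take $M_{ij}=H_jF_j\Lambda_iH_i^TR_i^{-1}$. This is the only choice when $p=m$, and in general it minimizes $M_{ij}R_iM_{ij}^T$, by the Gauss-Markov theorem. By Lemma 1 in Appendix A, the covariance in (2) is then positive definite exactly under the following assumption, which we use only where stated.

**H.3** Each $H_j$ has full column rank, and $F_j\Lambda_iF_j^T\prec\Lambda_j+Q_j$ whenever $i\to j$.

## III. The least divergence

### A. A lower bound

For an $m\times m$ matrix $P\succeq0$, define

$$
N_j(P)=Q_j-Q_j(Q_j+P)^{-1}Q_j,\qquad \Sigma_j(P)=S_j-H_jF_jPF_j^TH_j^T,
$$

$$
A_j(P)=\frac12\log\frac{\det Q_j\det R_j}{\det S_j\det N_j(P)},\qquad B_j(P)=\frac12\log\frac{\det S_j}{\det\Sigma_j(P)}.
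$$

We set $A_j(P)=+\infty$ unless $N_j(P)\succ0$, and $B_j(P)=+\infty$ unless $\Sigma_j(P)\succ0$. When the time $k$ is clear, we omit the subscript $r_k$.

A *schedule* is a family of matrices $P_k=P_k(r_{0:k})\succeq0$ such that

$$
HP_kH^T\preceq R\quad(k\ge0),\qquad FP_{k-1}F^T\preceq P_k+Q\quad(k\ge1).\tag{3}
$$

Its cost at time $k\ge1$ is

$$
J_k=\mathrm E\big[A_{r_k}(P_k)+B_{r_k}(P_{k-1})\big].\tag{4}
$$

The constraints are linear. By Lemma 1, both terms of the cost are convex and nonnegative.

**Proposition 1.** *For every admissible model $q$ there is a schedule such that $d_k(q)\ge J_k$ for all $k\ge1$.*

The proof is in Appendix B. There, $P_k$ is the least error covariance of an estimator of $x_k$ that is computed from $(\omega,y_{0:k},r_{0:k})$ and is unbiased given $(x_{0:k},r_{0:k})$. A small $P_k$ forces the observations to reveal too much about the process noise, which costs $A$. A large $P_k$ makes the next observation too predictable, which costs $B$.

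### B. Models that attain the bound

Take a schedule with every $J_k$ finite, and set

$$
W_k=P_k+Q-FP_{k-1}F^T,\qquad Z_k=R-HP_kH^T,\qquad G_k=Q(Q+P_k)^{-1}.
$$

By (3), $W_k$ and $Z_k$ are positive semidefinite. Also $HW_kH^T+Z_k=\Sigma(P_{k-1})$. Hence the $p$ rows of

$$
\Sigma(P_{k-1})^{-1/2}\big[\,HW_k^{1/2}\quad Z_k^{1/2}\,\big]
$$

are orthonormal. Append $m$ rows to obtain an orthogonal matrix $O_k$.

Draw the regimes and $x_0$ as in the JMSS. Independently of them, draw independent standard Gaussian vectors $\alpha_0,\eta_k\in\mathbb R^m$ and $\beta_0,e_k\in\mathbb R^p$. Start from $s_0=x_0+P_0^{1/2}\alpha_0$ and $y_0=Hs_0+Z_0^{1/2}\beta_0$. For $k\ge1$, let

$$
\begin{aligned}
y_k&=HFs_{k-1}+\Sigma(P_{k-1})^{1/2}e_k,\\
\begin{bmatrix}\alpha_k\\ \beta_k\end{bmatrix}&=O_k^T\begin{bmatrix}e_k\\ \xi_k\end{bmatrix},\qquad s_k=Fs_{k-1}+W_k^{1/2}\alpha_k,\\
x_k&=Fx_{k-1}+G_k(s_k-Fx_{k-1})+N(P_k)^{1/2}\eta_k.
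\end{aligned}\tag{5}
$$

The input $\xi_k\in\mathbb R^m$ must be computable from $(\omega,y_{0:k-1},r_{0:k-1})$, yet independent of the past states. It can be supplied in either of two ways.

- **Dither.** The $\xi_k$ are further independent standard Gaussian vectors, and $\omega=(s_0,\xi_1,\xi_2,\dots)$.
- **Recycling.** Put $\xi_{k+1}=\psi(\beta_k)$ and $\omega=(s_0,\xi_1)$. Here $\psi$ is a Borel map sending the standard Gaussian law on $\mathbb R^p$ to that on $\mathbb R^m$. If $p\ge m$, it keeps $m$ coordinates, so the model is linear and Gaussian given the regimes. If $p<m$, it can be built by splitting the digits of a uniform variable.

**Proposition 2.** *For every schedule with finite costs, and with either supply, model (5) is admissible and $d_k(q)=J_k$ for all $k\ge1$.*

The proof is in Appendix C. It rests on the identity

$$
y_k=Hs_k+Z_k^{1/2}\beta_k,\tag{6}
$$

which follows from the first $p$ rows of $O_k$. The component $\beta_k$ of the measurement noise carries no information about $x_{0:k}$, and this is why it can be reused.

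**Remark 1.** Suppose that $H$ has full column rank and $P_k=\Lambda_{r_k}$. Then $H^TR^{-1}Z_k=0$, so (6) gives $s_k=\Lambda H^TR^{-1}y_k$. Under H.3, the schedule $P_k\equiv\Lambda_{r_k}$ therefore turns (5) into (2). Since $A_j(\Lambda_j)=0$, the PD model has divergence

$$
D_{\rm PD}=\sum_{i\to j}\pi_i\tau_{ij}B_j(\Lambda_i)
$$

at each step.

### C. Consequences

Propositions 1 and 2 give the exact formula

$$
\boxed{\,D^*=\inf_{\text{schedules}}\ \liminf_{n\to\infty}\frac1n\sum_{k=1}^nJ_k\,}.\tag{7}
$$

Dropping the second constraint in (3) leaves one finite-dimensional problem per regime. Set

$$
\varphi_i=A_i+\sum_{j:\,i\to j}\tau_{ij}B_j,\qquad V=\sum_i\pi_i\inf\{\varphi_i(P):P\succeq0,\ H_iPH_i^T\preceq R_i\}.
$$

The next two statements are proved in Appendix D.

**Corollary 1.**

1. *Every admissible model satisfies $\sum_{k=1}^nd_k(q)\ge(n-1)V$. Moreover $V\le D^*<\infty$, and $V>0$ if some $H_jF_j\ne0$.*
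2. *If the infima in $V$ are attained at matrices $P^{(i)}$ with $F_jP^{(i)}F_j^T\preceq P^{(j)}+Q_j$ for all $i\to j$, then $D^*=V$.*
3. *If $K=1$, then $D^*=\min\{A(P)+B(P):P\succeq0,\ HPH^T\preceq R,\ FPF^T\preceq P+Q\}$.*

**Corollary 2.** *If some $H_i$ has a nontrivial kernel, there is no admissible model in which $\omega$ is absent or is independent of $(r_0,z_0)$.*

## IV. Optimality and exact filtering

### A. When the PD model is optimal

**Proposition 3.** *Assume H.3. Then $D^*=D_{\rm PD}$ if and only if, for every regime $i$,*

$$
\sum_{j:\,i\to j}\tau_{ij}\,F_j^T\big(\Lambda_j+Q_j-F_j\Lambda_iF_j^T\big)^{-1}F_j\ \preceq\ \Lambda_i^{-1}-(\Lambda_i+Q_i)^{-1}.\tag{8}
$$

The proof is in Appendix D. Under (8), the PD rate cannot be lowered within the class by longer memory, non-Gaussian transitions or an initial datum.

### B. Exact filters that approach the bound

In general $s_k$ depends on the whole regime path, which obstructs filtering. By Remark 1, this dependence disappears whenever $P_k=\Lambda_{r_k}$. We therefore impose that equality once every $L$ steps.

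Let $U_L$ be the minimum of $\frac1L\sum_{k=1}^LJ_k$ under (3) up to time $L$, with $P_0=\Lambda_{r_0}$ and $P_L=\Lambda_{r_L}$. This is a finite-dimensional convex program. In what follows, $\Phi_k$ is conditional on $(\omega,y_{0:k})$.

**Proposition 4.** *Assume H.3. Choose $\gamma\in(0,1)$ with $F_j\Lambda_iF_j^T\preceq(1-\gamma)\Lambda_j+Q_j$ for all $i\to j$. Then for every $L\ge1$,*

$$
D^*\le U_L\le D^*+\frac{D_{\rm PD}}{\gamma L}.\tag{9}
$$

1. *There is an admissible model of rate $U_L$ whose initial datum is only a dither. In it, $\Phi_k$ is computed exactly with $O(K^{L+1})$ matrix operations per observation.*
2. *Suppose also that $F_j\Lambda_iF_j^T\succ Q_j$ for all $i\to j$. Then there is an admissible, conditionally linear and Gaussian model with no initial datum and rate at most $U_L+C_0/L$, where $C_0$ does not depend on $L$. In it, $\Phi_k$ is computed exactly with $O(K^{L+2})$ matrix operations per observation.*

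Appendix E contains the proof and the filter. Whenever (8) fails, these models improve on the PD model for large $L$.

## V. Performance analysis

### A. A scalar illustration without jumps

Take $K=m=p=1$, $H=1$ and $F=a$ with $0<|a|\le1$. Put $\nu=R/Q$. A constant $P$ always satisfies the second constraint in (3), so we minimize

$$
\varphi(P)=\frac12\log\frac{R(P+Q)}{P(R+Q-a^2P)}\qquad\text{over }0<P\le R.
$$

The derivative vanishes at the positive root $P^*$ of $a^2P(P+2Q)=Q(R+Q)$. The minimizer is $\min(P^*,R)$, which gives

$$
D^*=\begin{cases}
D_{\rm PD}=-\dfrac12\log\Big(1-\dfrac{a^2\nu}{1+\nu}\Big),& a^2\nu(\nu+2)\le1+\nu,\\[3mm]
\log\dfrac{\sqrt\nu}{\sqrt{1+a^2+\nu}-|a|},&\text{otherwise.}
\end{cases}\tag{10}
$$

For the random walk $a=1$, the PD model is thus optimal exactly when

$$
Q/R\ \ge\ \frac{1+\sqrt5}{2}.
$$

As $\nu\to\infty$, $D_{\rm PD}=\frac12\log(1+\nu)$ diverges, whereas $D^*\sim\nu^{-1/2}$ tends to zero. The table evaluates both rates, in nats.

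| $R/Q$ | 0.5 | 2 | 10 | 100 |
|---|---|---|---|---|
| $D_{\rm PD}$ | 0.203 | 0.549 | 1.199 | 2.308 |
| $D^*$ | 0.203 | 0.347 | 0.249 | 0.094 |

In this example the smaller divergence also brings a better estimate on data from $p^1$. Let $a=1$ and $P^*<R$. Use recycling with

$$
\kappa=\sqrt{\frac{Q}{Q+R-P^*}},\qquad G=\frac{Q}{Q+P^*},\qquad O=\begin{bmatrix}\kappa&\sqrt{1-\kappa^2}\\ \sqrt{1-\kappa^2}&-\kappa\end{bmatrix}.
$$

The exact filter of the optimal model (5) is then

$$
s_k=s_{k-1}+\kappa^2(y_k-s_{k-1})+\kappa(y_{k-1}-s_{k-1}),\qquad \hat x_k=\hat x_{k-1}+G(s_k-\hat x_{k-1}).
$$

Its only initial datum is $s_0$, which is forgotten geometrically. Under $p^1$, with process noise $u_k$ and measurement noise $v_k$, the errors $\tilde s_k=s_k-x_k$ and $\tilde x_k=\hat x_k-x_k$ obey

$$
\begin{aligned}
\tilde s_k&=(1-\kappa-\kappa^2)\tilde s_{k-1}-(1-\kappa^2)u_k+\kappa^2v_k+\kappa v_{k-1},\\
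\tilde x_k&=(1-G)(\tilde x_{k-1}-u_k)+G\tilde s_k.
\end{aligned}
$$

As $\nu\to\infty$, we have $\kappa\sim G\sim\nu^{-1/2}$, and each of the three white inputs in the first line has variance $O(Q)$. In steady state, the triangle inequality in $L^2$ gives $\|\tilde s\|^2=O(Q/\kappa)$ and $\|\tilde x\|\le\|\tilde s\|+\sqrt{Q/G}$. The mean square error is therefore $O(\sqrt{QR})$, the same order as for the Kalman filter. The PD filter has the constant gain $Q/(Q+R)$, so its mean square error is $R(R+Q)/(2R+Q)\ge R/2$.

### B. Scenarios with jumps

*1) Switching process variance.* Take scalars $F_j=H_j=1$ and $R_j=R$, and fix the $Q_j$. Then $D_{\rm PD}=\frac12\sum_j\pi_j\log(1+R/Q_j)$.

Let $\bar Q=\sum_j\pi_jQ_j$. For $P<R$ we have $A_j(P)\le Q_j/(2P)$ and $B_j(P)\le-\frac12\log(1-P/R)$. The constant schedule $P=\sqrt{\bar QR}$ thus gives $D^*\le(1+o(1))\sqrt{\bar Q/R}$ as $R\to\infty$. Conversely, with $R'=R+\max_jQ_j$,

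$$
\varphi_i(P)\ge\frac{Q_i}{2(Q_i+P)}-\frac{Q_i}{2R}+\frac{P}{2R'}\ge\sqrt{\frac{Q_i}{R'}}-\frac{Q_i}{R}.
$$

Hence $D^*$ has exact order $R^{-1/2}$. Part 2 of Proposition 4 applies once $R>\max_jQ_j$. This order is therefore reached with an exact filter and no initial datum, using a block length that depends on $R$.

*2) The scalar scenario of [1].* Here $H_j=R_j=1$, $(F_j)=(1,-0.9,0.9)$ and $(Q_j)=(3,10,10)$. The left side of (8) is at most $1/3$ and the right side is at least $3/4$. The PD model is optimal among all admissible models.

*3) The tracking scenario of [1].* Here $H_j=R_j=I_4$. Each $Q_j$ has two diagonal blocks $\sigma_j^2\begin{bmatrix}8/3&2\\2&2\end{bmatrix}$ with $\sigma_j\ge7$. The least eigenvalue of a block is at least its determinant divided by its trace, so $Q_j\succeq14I$.

With positions listed first, $F_j=\begin{bmatrix}I&T_j\\0&\Theta_j\end{bmatrix}$, where $\Theta_j$ is a rotation and $T_j$ is invertible with norm at most $2$. Thus $\|F_j\|^2\le(1+\sqrt2)^2<6$. The left side of (8) is at most $\frac23I$ and the right side is at least $\frac{14}{15}I$. Again the PD model is optimal.

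If only positions are measured, H.2 still holds because $T_j$ is invertible. Corollary 2 then excludes every admissible model without an informative initial datum, whatever its memory.

## VI. Conclusion

For an observable JMSS, formula (7) gives the exact cost of removing feedback while keeping the physical properties C.2. Under H.3, the model of [1] attains this cost precisely when (8) holds, and block models with exact filters always approach it.

We have not determined whether the initial datum can be removed when both (8) and the condition in part 2 of Proposition 4 fail. For the random walk this is the range $(\sqrt5-1)/2<R/Q\le1$. We also do not claim that the dependence of the filtering cost on $L$ is optimal.

## Appendix A. Matrix facts

**Lemma 1.** *Fix a regime.*

1. *The functions $A$ and $B$ are convex and lower semicontinuous on $P\succeq0$. $A$ is nonincreasing and $B$ is nondecreasing. We have $B\ge0$, and $A(P)\ge0$ when $HPH^T\preceq R$.*
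2. *Let $H$ have full column rank. Then $HPH^T\preceq R$ is equivalent to $P\preceq\Lambda$, and $A(\Lambda)=0$. With $W=\Lambda+Q-FPF^T$, we have $\Sigma(P)\succ0$ if and only if $W\succ0$. In that case $H^T\Sigma(P)^{-1}H=W^{-1}$.*

*Proof.* In the semidefinite order, $N$ is concave and nondecreasing, while $\Sigma$ is affine and nonincreasing. The function $-\log\det$ is convex, nonincreasing and lower semicontinuous. This proves the claims on convexity, semicontinuity and monotonicity, and $B\ge B(0)=0$.

The matrix $N(P)=Q(Q+P)^{-1}P$ is singular exactly when $P$ is. For $P\succ0$, the identity $\det S=\det Q\det R\det(Q^{-1}+H^TR^{-1}H)$ gives

$$
A(P)=\frac12\log\frac{\det(Q^{-1}+P^{-1})}{\det(Q^{-1}+H^TR^{-1}H)}.
$$

Also, $HPH^T\preceq R$ is equivalent to $P^{1/2}H^TR^{-1}HP^{1/2}\preceq I$. The remaining claims on $A$ and the equivalence with $P\preceq\Lambda$ follow.

Finally, choose observation coordinates in which $R=I$. Then $\Sigma(P)=(I-H\Lambda H^T)+HWH^T$, and the first term is the orthogonal projector onto $(\operatorname{range}H)^\perp$. This block decomposition gives the last two claims. ∎

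## Appendix B. Proof of Proposition 1

Fix a path $r_{0:k}$ and condition all expectations on it. By C.1, the law of $(\omega,z_{0:k-1})$ is then the same as given $r_{0:k-1}$ alone. By C.2, $u_k=x_k-Fx_{k-1}$ is $\mathcal N(0,Q)$ and independent of $x_{0:k-1}$. Likewise, $v_k=y_k-Hx_k$ is $\mathcal N(0,R)$ and independent of $x_{0:k}$.

*Step 1: unbiased statistics.* Let $\mathcal U_k$ be the vector space of pairs $(t,c)$ in which $c\in\mathbb R^m$, $t$ is a real square-integrable function of $(\omega,y_{0:k})$, and

$$
\mathrm E(t|x_{0:k})=c^Tx_k.
$$

Define $\sigma_k(c)=\inf\{\mathrm E(t-c^Tx_k)^2:(t,c)\in\mathcal U_k\}$, with $\inf\emptyset=+\infty$. For $b\in\mathbb R^p$, the pair $(b^Ty_k,H^Tb)$ lies in $\mathcal U_k$. Hence

$$
\sigma_k(H^Tb)\le b^TRb.\tag{11}
$$

*Step 2: going back one step.* Let $k\ge1$ and $(t,c)\in\mathcal U_k$. Put $t'=\mathrm E(t|\omega,z_{0:k-1})$. By C.3, $t'$ is a function of $(\omega,y_{0:k-1})$ only. By the tower property,

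$$
\mathrm E(t'|x_{0:k-1})=\mathrm E(t|x_{0:k-1})=c^TFx_{k-1}.
$$

So $(t',F^Tc)\in\mathcal U_{k-1}$. Now consider the two decompositions

$$
t-c^TFx_{k-1}=(t-t')+(t'-c^TFx_{k-1})=(t-c^Tx_k)+c^Tu_k.
$$

The first is orthogonal because $t-t'$ has zero mean given $(\omega,z_{0:k-1})$. The second is orthogonal because $t-c^Tx_k$ has zero mean given $x_{0:k}$. Therefore

$$
\mathrm E(t-t')^2+\sigma_{k-1}(F^Tc)\le\mathrm E(t-c^Tx_k)^2+c^TQc.\tag{12}
$$

In particular,

$$
\sigma_{k-1}(F^Tc)\le\sigma_k(c)+c^TQc.\tag{13}
$$

*Step 3: the schedule.* The vectors $c$ with $\sigma_k(c)<\infty$ form a subspace. By (11), it contains $H^Tb$. By (11) and (13), applied along a continuation $r_k\to j_1\to\dots\to j_l$, it also contains $F_{j_1}^T\cdots F_{j_l}^TH_{j_l}^Tb$. By H.2, it is all of $\mathbb R^m$.

Choose a linear map $c\mapsto t_c$ with $(t_c,c)\in\mathcal U_k$. Then $\sigma_k(c)$ is the squared $L^2$ distance from $t_c-c^Tx_k$ to the subspace $\{t:(t,0)\in\mathcal U_k\}$. Thus $\sigma_k(c)=c^TP_kc$ for some matrix $P_k(r_{0:k})\succeq0$. Inequalities (11) and (13) are exactly (3).

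*Step 4: two prediction errors.* Put $\hat y=\mathrm E(y_k|\omega,z_{0:k-1})$ and $\check x=\mathrm E(x_k|\omega,z_{0:k-1},y_k)$. Taking $(t,c)=(b^Ty_k,H^Tb)$ in (12) gives

$$
\operatorname{Cov}(y_k-\hat y)\preceq\Sigma(P_{k-1}).\tag{14}
$$

Next, let $h\in\mathbb R^m$ and $(t,c)\in\mathcal U_k$. The variable $t+(h-c)^TFx_{k-1}$ is a function of $(\omega,z_{0:k-1},y_k)$. As a predictor of $h^Tx_k$, it has error $(h-c)^Tu_k-(t-c^Tx_k)$, whose two terms are orthogonal. Hence, for every $c$,

$$
\mathrm E\big(h^T(x_k-\check x)\big)^2\le(h-c)^TQ(h-c)+c^TP_kc.
$$

The choice $c=(Q+P_k)^{-1}Qh$ gives

$$
\operatorname{Cov}(x_k-\check x)\preceq N(P_k).\tag{15}
$$

*Step 5: the divergence.* For $\epsilon>0$, consider the conditional density

$$
p'(z_k|\omega,z_{0:k-1})=\mathcal N\big(y_k;\hat y;\Sigma(P_{k-1})+\epsilon I\big)\,\mathcal N\big(x_k;\check x;N(P_k)+\epsilon I\big).
$$

Since the KLD to $p'$ is nonnegative, the expected KLD to $p^1$ is at least $\mathrm E\log(p'/p^1)$. The two quadratic forms in $p^1$ have means $m$ and $p$, by C.2. Those in $p'$ have means at most $p$ and $m$, by (14) and (15). So

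$$
\mathrm E\log\frac{p'}{p^1}\ge\frac12\log\frac{\det Q\det R}{\det(\Sigma(P_{k-1})+\epsilon I)\,\det(N(P_k)+\epsilon I)}.
$$

As $\epsilon\downarrow0$, the right side tends to $A(P_k)+B(P_{k-1})$, which may be infinite. Averaging over $r_{0:k}$ completes the proof. ∎

## Appendix C. Proof of Proposition 2

C.1 holds by construction. The first line of (5) recovers $e_k$ from $y_k$ and $s_{k-1}$. By induction, $s_k$ and $\xi_{k+1}$ are therefore functions of $(\omega,y_{0:k},r_{0:k})$. Since $e_k$ is independent of the past, C.3 follows.

For C.2, condition on the regimes. We show by induction that $x_{0:k}$, $s_k-x_k$ and $\xi_{k+1}$ are mutually independent, with $s_k-x_k\sim\mathcal N(0,P_k)$ and $\xi_{k+1}\sim\mathcal N(0,I)$. This holds for $k=0$.

Assume it at time $k-1$. Then $(e_k,\xi_k,\eta_k)$ is standard Gaussian and independent of $(x_{0:k-1},s_{k-1})$. So is $(\alpha_k,\beta_k,\eta_k)$, because $O_k$ is orthogonal. Put

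$$
\Delta=s_k-Fx_{k-1}=F(s_{k-1}-x_{k-1})+W_k^{1/2}\alpha_k.
$$

Then $\Delta\sim\mathcal N(0,P_k+Q)$, and $x_{0:k-1},\Delta,\eta_k,\beta_k$ are mutually independent.

The process noise is $u_k=G_k\Delta+N(P_k)^{1/2}\eta_k$. It satisfies $\operatorname{Cov}(u_k)=\operatorname{Cov}(u_k,\Delta)=Q$. Hence $s_k-x_k=\Delta-u_k$ has covariance $P_k$ and is independent of $u_k$. It follows that

$$
x_{0:k-1},\qquad u_k,\qquad s_k-x_k,\qquad\beta_k
$$

are mutually independent. This gives the first half of C.2. It also closes the induction, because $\xi_{k+1}$ is either fresh or equal to $\psi(\beta_k)$.

By (6), $y_k-Hx_k=H(s_k-x_k)+Z_k^{1/2}\beta_k$. This vector is $\mathcal N(0,R)$ and independent of $x_{0:k}$, which gives the second half of C.2.

Finally, the transition density of (5) is the density $p'$ of Appendix B with $\epsilon=0$, and (14) and (15) are equalities. Hence $d_k(q)=J_k$. ∎

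## Appendix D. Proofs of the corollaries and of Proposition 3

*Corollary 1.* For every schedule,

$$
\mathrm E\big[A_{r_k}(P_k)+B_{r_{k+1}}(P_k)\big]=\mathrm E\,\varphi_{r_k}(P_k)\ge V.
$$

Sum over $1\le k\le n-1$. The two remaining terms of $\sum_{k\le n}J_k$ are nonnegative, so Proposition 1 gives the bound $(n-1)V$. For small $\epsilon>0$, the constant $P_k=\epsilon I$ is a schedule of finite cost, so $D^*<\infty$.

Suppose that $c=F_j^TH_j^Tb\ne0$ for some $b$, and choose $i\to j$. If $B_j(P)\to0$, then $c^TPc\to0$, which forces $A_i(P)\to\infty$. Thus the infimum of $\varphi_i$ is positive and $V>0$.

For part 2, the schedule $P_k=P^{(r_k)}$ has rate $V$.

For part 3, constant schedules give the upper bound. For the lower bound, (3) bounds $c^TP_kc$ uniformly in $k$ for each $c=(F^T)^lH^Tb$. By H.2, every schedule is therefore bounded. The average $\hat P_n=\frac1n\sum_{k=1}^nP_k$ satisfies

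$$
H\hat P_nH^T\preceq R,\qquad F\hat P_nF^T\preceq\hat P_n+Q+\frac{P_{n+1}}n,\qquad n(A+B)(\hat P_n)\le\sum_{k=1}^{n+1}J_k,
$$

the last by convexity. Take a subsequence that realizes the lower limit in (7) and along which $\hat P_n$ converges. The limit is feasible, and lower semicontinuity gives the lower bound. The minimum is attained because the feasible set is compact. ∎

*Corollary 2.* Suppose such a model exists, and condition on $r_0=i$. Take $c\in\ker H_i$ with $c\ne0$. Step 3 of Appendix B provides $t(\omega,y_0)$ with $\mathrm E(t|x_0)=c^Tx_0$. By C.2 and the independence of $\omega$, the left side is a function of $H_ix_0$. But $x_0$ is a nondegenerate Gaussian vector, so $c^Tx_0$ has positive variance given $H_ix_0$. This is a contradiction. ∎

*Proposition 3.* Up to a constant, $2A_i(P)=\log\det(P+Q_i)-\log\det P$. By Lemma 1, the gradient $\Gamma_i=2\nabla\varphi_i(\Lambda_i)$ is therefore the left side of (8) minus its right side.

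If every $\Gamma_i\preceq0$, convexity gives, for $P\preceq\Lambda_i$,

$$
\varphi_i(P)\ge\varphi_i(\Lambda_i)+\tfrac12\operatorname{tr}\big(\Gamma_i(P-\Lambda_i)\big)\ge\varphi_i(\Lambda_i).
$$

Hence $V=D_{\rm PD}$, and $D^*=D_{\rm PD}$ by Corollary 1 and Remark 1.

Otherwise $b^T\Gamma_ib>0$ for some $i$ and $b$. Put $P^{(i)}=\Lambda_i-\epsilon bb^T$, and $P^{(j)}=\Lambda_j$ for $j\ne i$. The inequalities in H.3 are strict, so $P_k=P^{(r_k)}$ is a schedule for small $\epsilon>0$. Its rate is $D_{\rm PD}-\frac\epsilon2\pi_ib^T\Gamma_ib+O(\epsilon^2)$. By Proposition 2, $D^*<D_{\rm PD}$. ∎

## Appendix E. Proof of Proposition 4

*Step 1: the block schedule.* The feasible set defining $U_L$ is compact and contains $P_k=\Lambda_{r_k}$. So the minimum is finite and attained. Repeat a minimizer on consecutive blocks of length $L$, each time using the regimes of the current block. By stationarity, the resulting schedule has rate $U_L$. Proposition 2 gives $D^*\le U_L$.

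*Step 2: the upper bound in (9).* Let $\epsilon>0$. By (7), there are a schedule and a multiple $n$ of $L$ such that $\sum_{l=1}^LJ_{n+l}\le L(D^*+\epsilon)$. Set

$$
\tilde P_l=\mathrm E(P_{n+l}|r_{n:n+l}),\qquad0\le l\le L.
$$

By the Markov property, $\mathrm E(P_{n+l-1}|r_{n:n+l})=\tilde P_{l-1}$. Hence the $\tilde P_l$ satisfy (3). By Jensen's inequality, their total cost is at most $L(D^*+\epsilon)$. Using stationarity, shift time so that $n=0$.

We now correct the two ends. Let $\theta_l=(1-\gamma)^l$, and define

$$
P'_l=\theta_l\Lambda_{r_l}+(1-\theta_l)\tilde P_l\quad(0\le l<L),\qquad P'_L=\Lambda_{r_L}.
$$

Then $P'_0=\Lambda_{r_0}$ and $\tilde P_l\preceq P'_l\preceq\Lambda_{r_l}$. For $1\le l\le L$, the choice of $\gamma$ gives

$$
FP'_{l-1}F^T\preceq\theta_l\Lambda_{r_l}+(1-\theta_{l-1})\tilde P_l+Q\preceq P'_l+Q.
$$

So $P'$ is feasible for $U_L$. By Lemma 1,

$$
A(P'_l)\le A(\tilde P_l),\qquad B(P'_{l-1})\le B(\tilde P_{l-1})+\theta_{l-1}B(\Lambda_{r_{l-1}}).
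$$

Taking expectations and summing yields $LU_L\le L(D^*+\epsilon)+D_{\rm PD}/\gamma$. Letting $\epsilon\to0$ proves (9).

*Step 3: the filter.* Apply (5) to the block schedule, with a dither, choosing $O_k$ as a function of $(P_{k-1},P_k,r_k)$. By Remark 1, $s_k$ is a function of $(y_k,r_k)$ at each block boundary. In particular, $s_0$ can be deleted from $\omega$.

Let $\rho_k=r_{n:k}$, where $n$ is the last boundary with $n\le k$. Then $s_k$ and $\xi_{k+1}$ are functions of $(\rho_k,\omega,y_{0:k})$. For each value of $\rho_k$, store these vectors, its posterior probability $w_k$, and the posterior moments $\mu_k$ of $x_k$ and $X_k$ of $x_kx_k^T$. At time $0$, they come from one Kalman update per regime.

The law of $(r_k,y_k)$ given the whole past depends only on $(\rho_{k-1},\omega,y_{0:k-1})$. Given these variables, $x_{k-1}$ is therefore independent of $(r_k,y_k)$. This is the mechanism of [4] and [1, Prop. 7].

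Consider a value $\rho$ of $\rho_{k-1}$ that ends in $i$, and a regime $j$ with $i\to j$. Compute $s_k$ from (5), and put $C=(I-G_k)F_j$ and $h=G_ks_k$. The posterior weight and moments for $(\rho_{k-1},r_k)=(\rho,j)$ are

$$
\begin{aligned}
w&\propto w_{k-1}(\rho)\,\tau_{ij}\,\mathcal N\big(y_k;H_jF_js_{k-1};\Sigma_j(P_{k-1})\big),\\
\mu&=C\mu_{k-1}(\rho)+h,\\
X&=CX_{k-1}(\rho)C^T+C\mu_{k-1}(\rho)h^T+h\,\mu_{k-1}(\rho)^TC^T+hh^T+N_j(P_k).
\end{aligned}
$$

Inside a block, $(\rho,j)$ is the new value of $\rho_k$. At a boundary, for each $j$, sum the weights over $\rho$ and take the weighted averages of the moments. In both cases $\Phi_k$ is the weighted average over all hypotheses. There are at most $K^{L+1}$ pairs $(\rho,j)$, which proves part 1.

*Step 4: removing the initial datum.* Under the assumption of part 2, insert one extra step at the start of each block. For the transition $i\to j$, use there

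$$
P^\circ=F_j\Lambda_iF_j^T-Q_j.
$$

We have $0\prec P^\circ\prec\Lambda_j$. The inserted step has a finite cost $C_0$ that does not depend on $L$. The block minimizer now starts from $P^\circ$ instead of $\Lambda_j$, which preserves (3) and does not increase its cost. The rate is thus at most $(LU_L+C_0)/(L+1)\le U_L+C_0/L$.

Use recycling, which is linear because H.3 implies $p\ge m$. At an inserted step, $W_k=0$ and $Z_k=\Sigma(P_{k-1})$. We may therefore choose $O_k$ so that $\beta_k=e_k$ and $\alpha_k=\xi_k$. Then $\xi_k$ is multiplied by zero and has no effect.

It follows that $\xi_1$ is never used, so $\omega$ can be deleted. Each block generates its own inputs from its own observations and regimes. Step 3 then applies with blocks of length $L+1$. ∎
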